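# The Complexity of the Exchange Process for Incorrect Convex Problems of Finite Defect

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the number of cuts needed by the exchange (cutting-plane) process for a convex semi-infinite program in Hilbert space whose objective is strongly convex only up to a subspace of finite dimension $d$. We assume Lipschitz constraints, Slater's condition and bounded iterates. All linearized cuts are kept, the auxiliary problems are solved exactly, and ties are broken by one fixed convex functional. Then accuracy $\varepsilon$ is reached after at most $\varepsilon^{-1}\exp(C(\log\log\varepsilon^{-1})^2)$ cuts, where $C$ depends on $d$ and the problem constants but not on the dimension of the space or of the index set. For $d\ge2$ this is sharp up to the value of $C$. For $d\le1$ the second factor can be replaced by $C\log\varepsilon^{-1}$. If ties are broken arbitrarily, the number of cuts can be of order $\varepsilon^{-(d+1)/2}$. For solvable problems we deduce a strongly convergent PROX-regularization which needs $\varepsilon^{-1-o(1)}$ cuts and no boundedness assumption.

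**Key words.** Regularization, semi-infinite programming, cutting planes, weakly coercive problems, complexity.

**AMS Subject Classification.** Primary: 90C34; Secondary: 65K10, 90C60.

## 1. Introduction

We study the problem

$$J(u)\to\inf,\qquad u\in K_0=\{u\in U:\ g(u,t)\le0,\ t\in M\}.\tag{1}$$

Here $U$ is a closed convex subset of a real Hilbert space $V$, the functionals $J$ and $g(\cdot,t)$ are convex and continuous on $V$, $M$ is an arbitrary set, and $K_0\neq\emptyset$. We write $J^*$ for the optimal value, $U^0$ for the solution set, and $G(u)=\sup_{t\in M}g(u,t)$.

The exchange process (Cheney and Goldstein, 1959; Kelley, 1960; Blankenship and Falk, 1976) minimizes $J$ subject to finitely many constraints, adds a most violated one, and repeats until $G\le\varepsilon$. For well-posed problems its cost is known.

THEOREM 1 (Oustry and Cerulli, 2025). *Let $V=\mathbb R^n$, let $U$ and $M$ be compact, $g$ continuous and linear in $u$, and $J$ strongly convex. Under Slater's condition the process stops after $O(\varepsilon^{-1})$ steps. The constant depends on the modulus of convexity and on bounds for the constraint gradients and a Lagrange multiplier, but not on $n$.*

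Related estimates for bundle methods are due to Kiwiel (2000) and Teo et al. (2010). The order $\varepsilon^{-1}$ cannot be improved (Zhang et al., 2010).

These proofs need strong convexity in every direction. In many problems it fails on a subspace of finite dimension $d$, the *defect*. Examples are the rigid motions of an elastic body and the offsets of a classifier. Kaplan and Tichatschke (1993) singled out this class by their Condition (∗). They proved strong convergence of PROX-regularization for it, provided that the discretization errors are estimated in advance and decrease fast enough.

We ask how many constraints such a problem costs when the process selects them itself. Adding a regularizing term of weight $\varepsilon$ and applying Theorem 1 gives only $O(\varepsilon^{-2})$. We show that the defect does not enter the exponent if ties are broken consistently (Theorem 2). For $d\ge2$ it does cause a loss, which exceeds every power of $\log\varepsilon^{-1}$, and we determine its order (Theorem 3). Theorem 4 gives the consequence for PROX-regularization.

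## 2. The Exchange Process and Its Complexity

Fix $\varepsilon>0$ and $\theta\in(0,1]$. For $k=1,2,\dots$ choose

$$u^k\in\operatorname{Arg\,min}\{J(u):u\in K_k\},\qquad K_k=\{u\in U:\ \ell_i(u)\le0,\ i<k\},\tag{2}$$

and put $\gamma_k=G(u^k)$. If $\gamma_k\le\varepsilon$, stop. Otherwise add a continuous affine function $\ell_k$, called a *cut*, with

$$\ell_k\le G\ \text{ on }V,\qquad \ell_k(u^k)\ge\theta\gamma_k.\tag{3}$$

One can take the linearization at $u^k$ of any $g(\cdot,t)$ with $g(u^k,t)\ge\theta\gamma_k$. Let $N$ be the number of cuts generated.

ASSUMPTION 1. *$G$ is finite and $L$-Lipschitz on $V$.*

ASSUMPTION 2. *The points $u^k$ exist and lie, together with some point of $K_0$, in a set of diameter $R$.*

ASSUMPTION 3. *There is a convex functional $\omega$, independent of $k$, such that $u^k$ is the only minimizer of $\omega$ on the solution set in (2).*

Assumption 2 holds if $U$ is bounded. Assumption 3 holds if the solutions in (2) are unique, or if the solution of least norm is always taken.

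CONDITION (∗). The functional $J(u)-\delta\|Pu\|^2$ is convex, where $\delta>0$ and $P$ is an orthogonal projector with $\dim\ker P=d<\infty$.

This is equivalent to the subgradient inequality used by Kaplan and Tichatschke. If $v$ minimizes $J$ on a convex set containing $u$, it gives

$$J(u)-J(v)\ge\delta\|P(u-v)\|^2.\tag{4}$$

A point $z\in U$ with $G(z)<0$ is a *Slater point*. For such a point put $\Lambda=(J(z)-J^*)/|G(z)|$. Then

$$J^*-J(u)\le\Lambda\,G(u)^+\qquad(u\in U),\tag{5}$$

because for $G(u)>0$ the convex combination of $u$ and $z$ with weights proportional to $|G(z)|$ and $G(u)$ belongs to $K_0$.

THEOREM 2. *Let Assumptions 1–3 and Condition (∗) hold, and put*

$$\mu=16+2LR/\varepsilon,\qquad\Gamma=\exp\big(C(\log\log\mu)^2\big),$$

*where $C$ is a suitable constant depending only on $d$ and $\theta$. Then*

$$N\le C\Big(1+\frac{L^2(J^*-J(u^1))}{\delta\varepsilon^2}\Big)\Gamma.\tag{6}$$

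*If there is a Slater point, then*

$$N\le C\Big(\log\mu+\frac{L^2\Lambda}{\delta\varepsilon}\Big)\Gamma,\tag{7}$$

*and the last iterate satisfies $J^*-\Lambda\varepsilon\le J(u^{N+1})\le J^*$. For $d\le1$ these statements hold with $\Gamma=\log\mu$ and without Assumption 3.*

The proof rests on four lemmas. While $J$ grows only slightly, $Pu^k$ hardly moves, so the values of the cuts at the iterates form a matrix which is nearly of rank $d+1$. We show that such a stretch of the process splits into polylogarithmically many parts on which the normalized growth of $J$ is raised to the power $3/2$. After $O(\log\log\mu)$ repetitions the deviation from low rank is negligible.

Put

$$r=d+1,\quad B=3(r+1),\quad e_0=\frac{\theta^2}{256},\quad F=2\Big(1+\frac{4(B+1)}\theta\Big)^r(1+r\log_2\mu).$$

LEMMA 1. *Let $b_k,p_k\in\mathbb R^r$ $(k=1,\dots,m)$ satisfy $|b_k|\le1$, $|p_k|\le\mu$, and*

$$\langle b_k,p_k\rangle\ge3\theta/4,\qquad\langle b_k,p_i\rangle\le\theta/4\quad(k<i).$$

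*Suppose that $|\langle b_k,p_i\rangle|\le B+1$ either for all pairs $i\le k$ or for all pairs $i\ge k$. Then $m\le F$.*

*Proof.* Let $D_k$ be the set of $b$ in the unit ball with $|\langle b,p_i\rangle|\le B+1$ for all $i\le k$, respectively for all $i\ge k$. These symmetric convex bodies are nested and contain the ball of radius $1/\mu$, and $b_k\in D_k$. Divide the indices into at most $1+r\log_2\mu$ classes, within each of which $\operatorname{vol}D_k$ varies at most by a factor 2.

Let $D'$ and $D''$ be the smallest and the largest body of one class, and put $c=\theta/(4(B+1))$. For $k<i$ in this class we have $\langle b_i-b_k,p_i\rangle\ge\theta/2$, while $D'\subset D_i$. Hence the sets $b_k+c\operatorname{int}D'$ are disjoint. They lie in $(1+c)D''$, so the class has at most $2(1+1/c)^r$ elements. ∎

The next statement follows from the path expansion of cofactors (cf. Maybee et al., 1989). We include a direct proof.

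LEMMA 2. *Let $Z$ be an $m\times m$ matrix, $m\ge2$, with nonpositive off-diagonal entries. Suppose that $A^TZ>0$ componentwise for some vector $A>0$. Then the minor with rows $2,\dots,m$ and columns $1,\dots,m-1$ has modulus at least $\prod_{i<m}|Z_{i+1,i}|$.*

*Proof.* The case $m=2$ is trivial. For $m>2$ note that $Z_{22}>0$, and form

$$Z'_{ik}=Z_{ik}-Z_{i2}Z_{2k}/Z_{22}\qquad(i,k\ne2).$$

For $i\neq k$ we have $Z'_{ik}\le Z_{ik}\le0$. Moreover,

$$\sum_{i\ne2}A_iZ'_{ik}=(A^TZ)_k-(A^TZ)_2Z_{2k}/Z_{22}>0,$$

so $Z'$ satisfies the hypotheses. Up to sign, the minor of $Z$ equals $Z_{22}$ times the corresponding minor of $Z'$. Since $Z_{22}|Z'_{31}|\ge|Z_{32}||Z_{21}|$, induction completes the proof. ∎

We now fix the notation for the other two lemmas. All indices belong to a finite initial part of the process in which $\gamma_k>\varepsilon$, and intervals are intervals of integers. By Assumptions 1 and 2 we have $\|\nabla\ell_k\|\le L$, $\gamma_i\le LR$ and $|\ell_k(u^i)|\le LR$. Therefore the numbers $a_{ki}=\ell_k(u^i)/\gamma_i$ satisfy

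$$-\mu\le a_{ki}\le1,\qquad a_{kk}\ge\theta,\qquad a_{ki}\le0\quad(k<i).\tag{8}$$

The values $J(u^k)$ are nondecreasing. For an interval $I=[i_0,i_1]$ put

$$\varepsilon_I=\min_{i\in I}\gamma_i,\qquad e(I)=\frac{L^2\,(J(u^{i_1})-J(u^{i_0}))}{\delta\,\varepsilon_I^2}.$$

Let $n(e)$ be the largest number of elements of an interval with $e(I)\le e$.

Fix an interval with $e(I)\le e\le e_0$, and let $Q=\mathrm{Id}-P$. For $k,i\in I$ define vectors in $\mathbb R\times\ker P\cong\mathbb R^r$ by

$$b_k=\frac1{\sqrt2}\Big(\frac{\ell_k(u^{i_0})}{LR},\frac{Q\nabla\ell_k}L\Big),\qquad p_i=\frac{\sqrt2LR}{\gamma_i}\Big(1,\frac{Q(u^i-u^{i_0})}R\Big).$$

Then $|b_k|\le1$ and $|p_i|\le\mu$. By (4),

$$|a_{ki}-\langle b_k,p_i\rangle|=\frac{|\langle\nabla\ell_k,P(u^i-u^{i_0})\rangle|}{\gamma_i}\le\frac{\varepsilon_I}{\gamma_i}\sqrt e\le\sqrt e\le\frac\theta{16}.\tag{9}$$

For a nonempty subinterval $T\subset I$ let $\bar p$ be the centroid of $H=\operatorname{conv}\{p_i:i\in T\}$, taken in the affine hull of $H$. Write it as a convex combination $\bar p=\sum_{i\in T}\beta_ip_i$, and put $\bar a_k(T)=\sum_{i\in T}\beta_ia_{ki}$. Minkowski's theorem on centroids (cf. Bonnesen and Fenchel, 1934) states that $\bar p-(p-\bar p)/r\in H$ for every $p\in H$. For $k\in I$ and $i\in T$ it follows that

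$$(r+1)\langle b_k,\bar p\rangle\le r(1+\sqrt e)+\langle b_k,p_i\rangle.$$

Together with (9) this gives

$$\bar a_k(T)\le-1\quad\text{if }a_{ki}<-B\text{ for some }i\in T.\tag{10}$$

For $s\le k$ in $I$, call $k$ *flat from $s$* if $a_{ki}\ge-B$ for all $i\in[s,k]$. The index $s$ is flat from itself. By (8), (9) and Lemma 1, at most $F$ indices are flat from a given $s$.

Given $s\le j$ in $I$, define $s=s_1\le s_2\le\dots\le j$ as follows. If $s_\nu<j$, let $s_{\nu+1}-1$ be the largest index in $[s_\nu,j)$ which is flat from $s_\nu$. If $s_\nu=j$, put $s_{\nu+1}=j$. For fixed $s$ and varying $j$, the index $s_{\nu+1}$ takes at most $(F+1)^\nu$ values. For $s_\nu<j$ write $\bar a_k^\nu=\bar a_k([s_\nu,j))$. By (8) and (10),

$$\bar a_k^\nu\le0\quad(k<s_\nu),\qquad\bar a_k^\nu\le-1\quad(s_{\nu+1}\le k<j).\tag{11}$$

LEMMA 3. *If $e\le e_0$ and $(r+1)^{r+1}\mu^r\sqrt e<1$, then $n(e)\le(F+1)^{r+1}$.*

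*Proof.* Take $s=i_0$. It suffices to show that $s_{r+2}=j$ for every $j\in I$. Suppose that $s_{r+2}<j$.

For $i<j$ we have $u^j\in K_i$ and $u^j\ne u^i$. By Assumption 3, either $J(u^i)<J(u^j)$, or these values agree and $\omega(u^i)<\omega(u^j)$. Since $J$ and $\omega$ are convex, no convex combination of $u^s,\dots,u^{j-1}$ lies in $K_j$. All such combinations lie in $K_s$, so each violates a cut with index in $[s,j)$. The minimax theorem yields numbers $\lambda_k\ge0$ with

$$\sum_{k\in[s,j)}\lambda_ka_{ki}>0\qquad(s\le i<j).$$

After a small perturbation all $\lambda_k$ are positive.

Put $T_\nu=[s_\nu,s_{\nu+1})$ for $\nu\le r+1$, and $T_{r+2}=[s_{r+2},j)$. Define

$$A_\nu=\sum_{k\in T_\nu}\lambda_k,\qquad Z_{\nu\nu'}=\frac1{A_\nu}\sum_{k\in T_\nu}\lambda_k\bar a_k^{\nu'}\qquad(1\le\nu,\nu'\le r+2).$$

Then $A^TZ>0$. By (11), the entries above the diagonal are at most $0$, and those below it are at most $-1$. Lemma 2 gives a minor of order $r+1$ with modulus at least 1.

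On the other hand, the entries of $Z$ are bounded by $\mu$, and by (9) they differ by at most $\sqrt e$ from those of a matrix of rank at most $r$. Each square submatrix of order $r+1$ therefore has one singular value at most $(r+1)\sqrt e$, and the others are at most $(r+1)\mu$. Its determinant has modulus less than 1, a contradiction. ∎

LEMMA 4. *For $0<e\le e_0$,*

$$n(e)\le(F+1)^{r+1}\big(1+n(4e^{3/2})\log_2\mu\big).$$

*Proof.* Let $e(I)\le e$.

*Step 1: division into pieces.* Put $\sigma_1=i_0$. Let $\sigma_{m+1}$ be the first $j\in(\sigma_m,i_1]$, if there is one, such that some $k_m\in[\sigma_m,j)$ satisfies $a_{k_mi}\ge-B$ for all $i\in[j,i_1]$. The indices $k_m$ satisfy the second alternative of Lemma 1. Hence the $\sigma_m$ divide $I$ into at most $F+1$ pieces. If $k<j$ belong to the same piece, then $a_{ki}<-B$ for some $i\in[j,i_1]$. By (10),

$$\bar a_k([j,i_1])\le-1.\tag{12}$$

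*Step 2: the multipliers within a piece are small.* Fix a piece with first index $s$, and an index $j$ in it. The point $u^j$ minimizes $J$ on the polytope $\operatorname{conv}\{u^i:i\in I\}$ subject to $\ell_k\le0$ for $k<j$. This is a finite-dimensional problem with a finite convex objective and affine constraints, so it has Kuhn–Tucker multipliers (Rockafellar, 1970, Theorem 28.2). After rescaling them we obtain $\lambda_k\ge0$ with

$$\sum_{k<j}\lambda_ka_{ki}\ge m_i:=\frac{L^2(J(u^j)-J(u^i))}{\delta\,\varepsilon_I\gamma_i}\qquad(i\in I).\tag{13}$$

For $i\ge j$ we have $m_i\ge-e$, and all terms on the left are nonpositive. Averaging over $[j,i_1]$ with the centroid weights and using (12), we get

$$\sum_{k\in[s,j)}\lambda_k\le e.\tag{14}$$

*Step 3: after $r$ levels the growth of $J$ is small.* Form $s_1,s_2,\dots$ for the pair $s,j$. We claim that

$$m_i\le2e^{3/2}\qquad(s_{r+1}\le i<j).\tag{15}$$

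Fix such an $i$. Put $T_\nu=[s_\nu,s_{\nu+1})$ and $c_k^\nu=\frac12(\bar a_k^\nu+a_{ki})$ for $\nu\le r$. Put $T_{r+1}=[s_{r+1},j)$ and $c_k^{r+1}=a_{ki}$. Consider the matrix

$$W_{\nu\nu'}=\sum_{k\in T_\nu}\lambda_kc_k^{\nu'}\qquad(1\le\nu,\nu'\le r+1).$$

Its off-diagonal entries are nonpositive by (8) and (11). The right side of (13) is nonnegative for all indices before $j$, and omitting the terms $k<s$ can only increase the left side. Thus every column sum of $W$ is at least $m_i/2$. Consequently, for all $x\in\mathbb R^{r+1}$,

$$|Wx|_1\ge\sum_{\nu'}\Big(W_{\nu'\nu'}-\sum_{\nu\ne\nu'}|W_{\nu\nu'}|\Big)|x_{\nu'}|\ge\frac{m_i}2|x|_1.$$

Replacing each entry of $(a_{ki})$ by the corresponding $\langle b_k,p_i\rangle$ turns $W$ into a matrix $\widetilde W$ of rank at most $r$. By (9) and (14), each column of $W-\widetilde W$ has $\ell^1$-norm at most $e^{3/2}$. Choosing $x\ne0$ with $\widetilde Wx=0$ proves (15).

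*Step 4: counting.* Within the piece, $s_{r+1}$ takes at most $(F+1)^r$ values. For one such value $\sigma$, let $j$ be the largest index producing it. All indices producing it lie in $[\sigma,j]$.

Divide $[\sigma,j)$ into the intervals on which

$$i\longmapsto\Big\lfloor\log_2\min_{\sigma\le i'\le i}(\gamma_{i'}/\varepsilon)\Big\rfloor$$

is constant. There are at most $\log_2\mu$ of them. If $I'$ is one of them and $i$ is its first index, then $\gamma_i\le2\varepsilon_{I'}$. Also $\varepsilon_I\le\varepsilon_{I'}$. By (15),

$$e(I')\le m_i\,\varepsilon_I\gamma_i/\varepsilon_{I'}^2\le4e^{3/2}.$$

So $[\sigma,j]$ has at most $1+n(4e^{3/2})\log_2\mu$ elements. Summing over the values $\sigma$ and over the pieces proves the lemma. ∎

*Proof of Theorem 2.* For $e\le e_0$ we have $4e^{3/2}\le e^{5/4}$. Since $F\le C\log\mu$, Lemma 4 gives

$$n(e)\le(C\log\mu)^{r+2}\,n(e^{5/4}).$$

Starting from $e_0$, after at most $C\log\log\mu$ applications we reach a value covered by Lemma 3. Hence $n(e_0)\le\Gamma$ for a suitable $C$.

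For $d\le1$ there is a better bound. Let $e(I)\le e_0$, regard $y_i=Q(u^i-u^{i_0})$ as a real number, and put $\tilde\ell_k(y)=\ell_k(u^{i_0})+\langle Q\nabla\ell_k,y\rangle$. Then $\tilde\ell_k(y_i)=\gamma_i\langle b_k,p_i\rangle$, and (9) gives

$$\tilde\ell_k(y_i)\le\theta\varepsilon_I/16<\tilde\ell_k(y_k)\qquad(k<i).$$

Along the indices $k$ for which $\tilde\ell_k$ is nonincreasing, the numbers $y_k$ therefore increase. For two such indices $i<k$ we obtain $0<\langle b_k,p_i\rangle\le2$. By Lemma 1 there are at most $F$ such indices. The same holds for nondecreasing $\tilde\ell_k$. Thus $n(e_0)\le2F$, and Assumption 3 has not been used.

Now consider any interval on which $\gamma_k\ge\varepsilon'$ and $J$ grows by at most $\Delta$. By subdividing the range of $J$, we split it into at most

$$1+L^2\Delta/(\delta e_0\varepsilon'^2)$$

intervals with $e(I)\le e_0$. Taking $\varepsilon'=\varepsilon$ and $\Delta=J^*-J(u^1)$ proves (6).

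If there is a Slater point, the numbers $\Delta_k=J^*-J(u^k)$ are nonincreasing, and $0\le\Delta_k\le\Lambda\gamma_k\le\Lambda LR$ by (5). Phase $0$ consists of the indices with $\Delta_k\le2\Lambda\varepsilon$. Phase $m\ge1$ consists of those with $2^m\Lambda\varepsilon<\Delta_k\le2^{m+1}\Lambda\varepsilon$. There are at most $1+\log_2\mu$ nonempty phases. In phase $m$ we may take $\varepsilon'=2^m\varepsilon$ and $\Delta=2^{m+1}\Lambda\varepsilon$. Summation gives (7). The estimate for the last iterate follows from (5) and $K_0\subset K_{N+1}$. ∎

REMARK 1. Linear convergence of exchange methods is known under nondegeneracy conditions on the solution (cf. Flinth et al., 2021). Theorem 2 needs no such condition and no regularity of $g$ in $t$. For problems with one strongly convex and one low-dimensional group of variables, Gladin et al. (2021) obtain exponents independent of $d$ by special two-level methods built on the splitting of the variables. The process (2), (3) uses neither $P$ nor $\delta$. To our knowledge, no estimate of the type (7) was known for it when $d>0$.

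REMARK 2. The theorem counts cuts, not arithmetic operations. Its proof uses that the cuts are affine, that none is deleted, and that (2) is solved exactly. The constant $C$ grows with $d$, and we have not tried to optimize it. For the slowness of Kelley's method in high dimension see Nesterov (2004, Section 3.3.2).

## 3. Sharpness of the Estimate

THEOREM 3. *Let $d\ge2$ and $\theta=1$. For every sufficiently small $\varepsilon$ there is a problem (1), with finitely many affine constraints in a space of finite dimension depending on $\varepsilon$, which has the following properties. The hypotheses of Theorem 2 hold with $\delta=1$, $L=5$, $R=4$ and $\Lambda\le10$. All problems (2) are uniquely solvable. The process which adds the most violated constraint needs*

$$N\ge\varepsilon^{-1}\exp\Big(\tfrac17(\log\log\varepsilon^{-1})^2\Big)$$

*cuts.*

We first construct a long run over which $J$ hardly grows. Its objective is a maximum of quadratics, as in convex interpolation (cf. Taylor et al., 2017). Its length is a count of the kind occurring in the partition problem of Mahler (1940). The run is then repeated about $\varepsilon^{-1}$ times by the familiar device of orthogonal directions (Nemirovski and Yudin, 1983; Zhang et al., 2010).

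LEMMA 5. *Let $q=10^{-3}$, let $n\ge3$ be an integer, and put $h=\lfloor\log_8(n/3)\rfloor$. There exist an integer $N_0\ge2^{h^2}$, points $v_j=(y_j,\xi^j)$, $j=1,\dots,N_0+1$, in the unit ball of $\mathbb R^2\times\mathbb R^{N_0}$, affine functions $f_1,\dots,f_{N_0}$, and a function $\Psi$ with the following properties.*

(a) *$|\nabla_yf_k|\le2q^{-4n}$ and $|\nabla_\xi f_k|=1$.*

(b) *$f_k(v_j)\le1$ for all $j$, $f_k(v_k)=1$, and $f_k(v_j)\le0$ for $j>k$.*

(c) *$\Psi-|\cdot|^2$ is convex and $\Psi(v_1)=0$. If $c\ge0$ and $f_k(v)\le c$ for all $k<j$, then*

$$\Psi(v)\ge\Psi(v_j)-c+|v-v_j|^2.$$

*Proof.* *The tree.* Take the binary tree whose root has label 1 and in which a node with label $x$ has a left child with label $x+1$ and a right child with label $8x$. Keep the nodes with labels at most $n$, and let $N_0$ be their number.

Consider the paths from the root with exactly $h$ right moves. Let $i_m$ be the number of left moves which are followed by exactly $m$ right moves. The final label is $8^h+\sum_{m=0}^hi_m8^m$. It is at most $3\cdot8^h\le n$ whenever $0\le i_m<4^{h-m}$ for all $m$. Hence $N_0\ge2^{h(h+1)}$.

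Number the nodes $1,\dots,N_0$ in symmetric order (left subtree, node, right subtree), and let $x_k$ be the label of node $k$. Think of node $k$ as lying between the *points* $k$ and $k+1$. The subtree rooted at $k$ is an interval $[k^-,k^+]$ of nodes, and we say that the points $k^-,\dots,k^++1$ belong to it. Call node $k$ *active* at the point $j$ if $k<j\le k^++1$. The nodes active at one point lie on a path from the root, so their labels are distinct.

Labels grow by at least 1 in each generation. For a subtree with root label $x$ and any $m\ge1$ we therefore have

$$\sum_{k\text{ in the subtree}}q^{mx_k}\le2q^{mx}.\tag{16}$$

*The points and the cuts.* Put $\tau_1=0$ and $\tau_{k+1}=\tau_k+q^{3x_k}$. Let $\psi$ be the convex $C^1$ function with $\psi(0)=\psi'(0)=0$ whose derivative grows linearly by $2q^{x_k}$ on $[\tau_k,\tau_{k+1}]$. Then $0\le\psi'\le4q$. Put $y_j=(\tau_j,\psi(\tau_j))$, and for $y=(y',y'')$ put

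$$D_k(y)=y''-\psi(\tau_k)-\psi'(\tau_k)(y'-\tau_k).$$

The numbers $D_k(y_j)$ are nonnegative and increase with $j$ for $j\ge k$. Also $D_k(y_k)=0$ and $D_k(y_{k+1})=q^{4x_k}$. If the points $i$ and $j$ belong to a subtree with root label $x$, then (16) gives

$$|\tau_i-\tau_j|\le2q^{3x},\qquad|\psi'(\tau_i)-\psi'(\tau_j)|\le4q^x,\qquad D_i(y_j)\le8q^{4x},\tag{17}$$

the last for $i\le N_0$. Define

$$f_k(y,\xi)=1-q^{-4x_k}D_k(y)+\xi_k,\qquad
\xi_k^j=\begin{cases}q^{-4x_k}D_k(y_j)-1,&k\text{ active at }j,\\0,&\text{otherwise.}\end{cases}$$

Then (a) and (b) hold, and $f_k(v_j)=0$ whenever $k$ is active at $j$. In that case, applying (17) to the subtree of $k$ and to its right subtree, we get

$$0\le\xi_k^j\le q^{-4x_k}\cdot4q^{x_k}\cdot2q^{24x_k}=8q^{21x_k}.\tag{18}$$

In particular, all $v_j$ lie in the unit ball.

*The objective.* Put

$$\Phi_j=\sum_{k<j}q^{5x_k},\qquad H_j=\sum_{k\text{ active at }j}8q^{5x_k}f_k,$$

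$$\Psi(v)=\max_j\{\Phi_j-H_j(v)+|v-v_j|^2\}.$$

The coefficients in $H_j$ have sum at most 1, and $H_j(v_j)=0$. So (c) follows once we know that $\Psi(v_j)=\Phi_j$ for all $j$. This amounts to the inequalities

$$H_j(v_i)\ge\Phi_j-\Phi_i+|v_i-v_j|^2,\qquad H_i(v_j)\ge\Phi_i-\Phi_j+|v_i-v_j|^2\qquad(i<j).\tag{19}$$

Fix $i<j$. Among the nodes in $[i,j)$ there is one, $\kappa$, whose subtree contains all of them. Let $x$ be its label. By (16),

$$q^{5x}\le\Phi_j-\Phi_i\le2q^{5x}.$$

The nodes active at $i$ or at $j$ are of three types.

1. *Active at both points.* Then $\kappa$ lies in the right subtree of $k$, so $x\ge8x_k$. We have $f_k(v_i)=f_k(v_j)=0$. By (17),
$$|\xi_k^j-\xi_k^i|\le q^{-4x_k}\cdot4q^{x_k}\cdot2q^{3x}=8q^{3x-3x_k}.$$

2. *Active at $i$ only.* Then the node $k^++1$ lies in $[i,j)$, and it is an ancestor of $k$. So $k$ is a proper descendant of $\kappa$. Thus $x_k>x$, and $f_k(v_j)\ge-8q^{4x-4x_k}$ by (17).

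3. *Active at $j$ only.* Then $k\in[i,j)$. The node $\kappa$ is of this type, and (17) for its left subtree gives $f_\kappa(v_i)\ge1-8q^4\ge\frac12$. Every other such node has $x_k>x$ and $f_k(v_i)\ge-8q^{4x-4x_k}$.

The labels within each type are distinct. Summing geometric series gives

$$H_j(v_i)\ge(4-128q)\,q^{5x},\qquad H_i(v_j)\ge-128q\cdot q^{5x}.$$

For type 1 we have $6x-6x_k\ge5x+2$. Using (18) for types 2 and 3, and (17) for the $y$-components, we obtain

$$|v_i-v_j|^2\le128q^{5x+2}+256q^{42x}+8q^{6x}\le q^{5x}/100.$$

These estimates imply (19). ∎

*Proof of Theorem 3.* Let $n$ be the largest integer with $q^{4n}\ge\varepsilon$, and put $S=\lfloor1/\varepsilon\rfloor$. Take the objects of Lemma 5, and put $f_{N_0+1}\equiv1$. The variables are

$$u=(y,\xi,\zeta,\rho)\in\mathbb R^2\times\mathbb R^{N_0}\times\mathbb R^S\times\mathbb R,$$

and we abbreviate $v=(y,\xi/\varepsilon)$. Let $U$ be given by $|y|,|\xi|,|\zeta|\le1$, $\zeta\ge0$ and $0\le\rho\le1$. Put

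$$J(u)=\varepsilon^2\Psi(v)+\sum_{m=1}^S(\zeta_m^2+\varepsilon\zeta_m)+\rho^2+4\rho.$$

Condition (∗) holds with $\delta=1$ and with $\ker P$ equal to the $y$-plane. For $d>2$ we enlarge the kernel.

Order the pairs $(m,k)$, $1\le m\le S$, $1\le k\le N_0+1$, lexicographically. Choose numbers $\gamma_{m,k}\in(\varepsilon,2\varepsilon)$ which decrease strictly in this order. The constraint functions are

$$\ell_{m,k}(u)=\gamma_{m,k}\big(f_k(v)-\zeta_m/\varepsilon\big)-\rho.$$

Their gradients have norm at most 5 by (a), and $\operatorname{diam}U\le4$.

Let $\zeta^m$ have its first $m-1$ coordinates equal to $\varepsilon$ and the others equal to zero. We show that the iterates are the points

$$u^{m,j}=(y_j,\varepsilon\xi^j,\zeta^m,0).$$

By (b), the constraints preceding $(m,j)$ hold at $u^{m,j}$. The constraint $(m,j)$ has the value $\gamma_{m,j}$ there, and all later ones have smaller values. So it is the unique most violated constraint, and its violation exceeds $\varepsilon$.

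Now let $u\in U$ satisfy all constraints preceding $(m,j)$. Then

$$\zeta_{m'}\ge\varepsilon-\rho\quad(m'<m),\qquad f_k(v)\le(\zeta_m+\rho)/\varepsilon\quad(k<j).$$

The first inequalities give

$$\zeta_{m'}^2+\varepsilon\zeta_{m'}\ge2\varepsilon^2-3\varepsilon\rho+(\zeta_{m'}-\varepsilon)^2\qquad(m'<m).$$

The second ones, by (c), give

$$\varepsilon^2\Psi(v)\ge\varepsilon^2\Psi(v_j)-\varepsilon(\zeta_m+\rho)+\varepsilon^2|v-v_j|^2.$$

Since $\zeta\ge0$ and $\varepsilon+3\varepsilon(m-1)\le3$, addition yields

$$J(u)\ge J(u^{m,j})+\varepsilon^2|v-v_j|^2+|\zeta-\zeta^m|^2+\rho^2.\tag{20}$$

Thus $u^{m,j}$ is the solution of the corresponding problem (2). All problems (2) are uniquely solvable because $J$ is strongly convex.

The point $z=(y_1,0,0,1)$ satisfies $G(z)\le2\varepsilon-1\le-\frac12$ and $J(z)=5$. Since $J^*\ge J(u^{1,1})=0$, we have $\Lambda\le10$.

Finally, $N\ge S\cdot2^{h^2}$ with $h=(\log\log\varepsilon^{-1})/\log8-O(1)$. Since $\log2/(\log8)^2>1/7$, the theorem follows. ∎

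Without Assumption 3 the defect does enter the exponent.

EXAMPLE 1. Let $d\ge2$. Choose unit vectors $y_1,\dots,y_{N_0+1}\in\mathbb R^d$ with $\langle y_i,y_k\rangle\le1-\varepsilon$ for $i\ne k$. A maximal family of this kind has $N_0\ge c\,\varepsilon^{-(d-1)/2}$, where $c=c(d)>0$.

Repeat the preceding proof without the variable $\xi$, taking

$$\Psi=0,\qquad f_k(y)=1-(1-\langle y_k,y\rangle)/\varepsilon.$$

The constants $\delta,L,R,\Lambda$ obey the same bounds, and (20) holds without the term $\varepsilon^2|v-v_j|^2$. So the points $u^{m,j}$ are admissible choices in (2), and with these choices the process needs at least $c'\varepsilon^{-(d+1)/2}$ cuts. For the same problem, Theorem 2 shows that solutions of least norm need only $\varepsilon^{-1-o(1)}$ cuts.

## 4. Application to PROX-Regularization

The estimate (7) does not involve the curvature of $J$ along $\ker P$. The weight of a regularizing term may therefore be decreased rapidly.

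Choose $w^0\in V$ and put $\alpha_i=2^{-i}$, $\varepsilon_i=2^{-i}i^{-2}$. For $i=1,2,\dots$ let $w^i$ be the last iterate of the process (2), (3), applied with tolerance $\varepsilon_i$ to the functional

$$\chi_i(u)=J(u)+\alpha_i\|u-w^{i-1}\|^2.\tag{21}$$

THEOREM 4. *Let Assumption 1 and Condition (∗) hold, let there be a Slater point, and let $U^0\ne\emptyset$. The sets $U$ and $U^0$ may be unbounded. Then the sequence $\{w^i\}$ is well defined and converges strongly to some $u^*\in U^0$, and*

$$|J(w^i)-J^*|+G(w^i)^++\|P(w^i-u^*)\|^2\le C2^{-i}.\tag{22}$$

*The first $i$ steps together use at most $C2^i\exp\big(C(\log(i+1))^2\big)$ cuts. Here $C$ depends on the problem, on $\theta$ and on $w^0$.*

*Proof.* The functional $\chi_i$ is strongly convex and satisfies (∗) with the same $\delta$ and $P$. Its auxiliary problems are therefore uniquely solvable.

Let $\bar u\in U^0$. Every inner iterate $u$ minimizes $\chi_i$ on a convex set containing $\bar u$, so

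$$J(u)-J^*+\alpha_i\|u-\bar u\|^2\le\alpha_i\|w^{i-1}-\bar u\|^2.\tag{23}$$

With a fixed $\eta\in\partial J(\bar u)$ this gives

$$\|u-\bar u\|\le\|\eta\|/\alpha_i+\|w^{i-1}-\bar u\|.\tag{24}$$

Thus Assumption 2 holds, and the inner process stops by Theorem 2.

For $u=w^i$, the inequalities (5) and (23) yield

$$\|w^i-\bar u\|^2\le\|w^{i-1}-\bar u\|^2+\Lambda i^{-2}.$$

Hence $\{w^i\}$ is bounded, and $\|w^i-\bar u\|$ converges for each $\bar u\in U^0$. The same two inequalities give

$$-\Lambda\varepsilon_i\le J(w^i)-J^*\le C\alpha_i.$$

Since $G(w^i)\le\varepsilon_i$, all weak cluster points lie in $U^0$. By the lemma of Opial (1967), $w^i$ converges weakly to some $u^*\in U^0$.

By (5), $u^*$ minimizes $J+\Lambda G^+$ on $U$. Applying (4) to this functional completes (22). Since $\ker P$ has finite dimension, the convergence is strong.

The Slater constant of $\chi_i$ is at most $\Lambda+\alpha_i\|z-w^{i-1}\|^2/|G(z)|$, which is bounded in $i$. By (24), the parameter $\mu$ of step $i$ is at most $C4^ii^2$. So (7) bounds the number of cuts in this step by $C2^ii^2\exp\big(C(\log(i+1))^2\big)$. Summation finishes the proof. ∎

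Accuracy $\varepsilon$ in (22) thus costs $\varepsilon^{-1}\exp\big(O((\log\log\varepsilon^{-1})^2)\big)$ cuts. An estimate of the inner processes by strong convexity alone gives $O(1/(\alpha_i\varepsilon_i))$ cuts in step $i$, hence $\varepsilon^{-2-o(1)}$ in total.

EXAMPLE 2. Consider a free plate above an obstacle. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, $U=V=H^2(\Omega)$, $M=\overline\Omega$, and

$$J(u)=\frac12\int_\Omega|\nabla^2u|^2-\int_\Omega fu,\qquad g(u,t)=\psi(t)-u(t),$$

with $f\in L_2(\Omega)$ and $\psi$ continuous. Condition (∗) holds with $d=3$, the kernel consisting of the affine functions. Point evaluations are uniformly bounded on $V$, and a large constant is a Slater point. If the problem is solvable, Theorem 4 gives strong convergence in $H^2$ with $\varepsilon^{-1-o(1)}$ point constraints for accuracy $\varepsilon$. No further smoothness of the solution or the obstacle is required.

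EXAMPLE 3. Let $\lambda\|w\|^2+f(w,b)$ be minimized on a bounded closed convex set, where $w$ lies in a Hilbert space, $b\in\mathbb R^p$, and $f$ is convex and Lipschitz. This is regularized risk minimization with $p$ unregularized offsets.

Put $J=\lambda\|w\|^2+\rho$ and $G=f(w,b)-\rho$, and restrict $\rho$ to a compact interval containing the values of $f$ and $f+1$ on the given set. Then $\delta=\lambda$ and $d=p+1$, and there is a Slater point with $\Lambda=1$. With solutions of least norm in (2), the process finds an $\varepsilon$-optimal pair $(w,b)$ after at most $C\big(\log\mu+L^2/(\lambda\varepsilon)\big)\Gamma$ cuts. Up to the factor $\Gamma$ and the logarithmic term, this is the order obtained by Teo et al. (2010) for $p=0$.
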